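# A Short Proof of Truth Learning in Multitask Social Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multitask social learning, the agents of a network observe data governed by different hypotheses. Khammassi, Matta, and Sayed showed that, when the number of clusters is known and two identifiability conditions hold, every agent almost surely learns the hypotheses of all agents. Their argument rests on the asymptotics of log-belief ratios, which require the Perron–Frobenius theorem, the strong law of large numbers, and a further argument to combine the two. This work gives a short, self-contained proof that uses none of these tools. By the inequality between arithmetic and geometric means, the expected square roots of the belief ratios obey a linear inequality that makes them summable over time. The theorem follows at once. The proof also covers infinite Kullback–Leibler divergences and observations that are dependent across agents.**

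***Index Terms*—social learning, multitask decision-making, almost-sure convergence, Bhattacharyya coefficient.**

## I. Introduction and Motivation

In social learning, each agent of a network alternates between updating its belief with a private observation and pooling the result with the beliefs of its neighbors. The classical question is whether the beliefs concentrate on a true hypothesis common to all agents. In the multitask version of the problem, different clusters of agents have different true hypotheses. Khammassi, Matta, and Sayed [1] proposed that each agent form a belief about the entire vector of true hypotheses. Their main theorem gives conditions under which this vector is learned almost surely.

The proof sketched in [1] has two parts. A counting argument shows that each false vector is detectable by some agent. Convergence is then imported from the theory of geometric averaging in [2]; see also [3], [4]. In that theory, the recursion for the log-belief ratios is unfolded into a sum weighted by powers of the combination matrix. The sum is evaluated by combining the Perron–Frobenius theorem with the strong law of large numbers. This route identifies the exact learning rate. However, the theorem asserts only convergence.

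Other methods have been applied to the single-task problem. The closest to ours is that of Nedić, Olshevsky, and Uribe [5], who use Hellinger affinities to obtain concentration bounds, even for infinitely many hypotheses. Their analysis assumes a doubly stochastic matrix and independent agents, and it relies on a quantitative estimate for the convergence of the matrix powers. Fractional moments of likelihood ratios are also used in [6], to control private Bayesian beliefs in a different algorithm. General pooling rules are treated in [7] and, more recently, in [8]. The latter work bounds the pooling function by a tangent hyperplane, which for geometric averaging is the inequality between arithmetic and geometric means (AM–GM). It assumes finite observation spaces and strictly positive likelihoods.

Our approach applies AM–GM to the *square roots of the belief ratios* and takes expectations after a *single* iteration. This leaves a deterministic linear inequality with a substochastic matrix, so there is no random sum to analyze and no limit of matrix powers to compute. The ingredients are classical. Square roots of likelihood ratios were used by Bhattacharyya [9] and Kakutani [10], and the contraction step is the usual argument for absorption in a finite Markov chain [11]. The counting step is a condensed form of the one in [1]. Our contribution is the reduction (9)–(10) below, which, to our knowledge, has not previously been used to prove truth learning.

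## II. Problem Formulation

We adopt the model of [1] and write random quantities in boldface. There are $K$ agents and a set $\Theta$ of $H$ hypotheses. For a vector $s=(s_{(1)},\ldots,s_{(K)})\in\Theta^K$, let $\mathrm{Set}(s)$ be the set of its entries. Given the number of clusters $C$, with $1\le C<H$, the candidate vectors form the finite set

$$\mathcal S_C(\Theta)=\big\{s\in\Theta^K:\ |\mathrm{Set}(s)|=C\big\}. \tag{1}$$

One of them, $s^\star$, is the global true state.

Agent $k$ has likelihood models $L_k(\cdot|\theta)$, $\theta\in\Theta$, which are probability densities with respect to a measure $\nu_k$ on its observation space. This includes both discrete and continuous data. At time $i\ge1$, the agent observes $\boldsymbol x_{k,i}$, whose density is $L_k(\cdot|s^\star_{(k)})$. Starting from a given belief $\mu_{k,0}$ on $\mathcal S_C(\Theta)$, it computes

$$\boldsymbol\psi_{k,i}(s)\propto L_k(\boldsymbol x_{k,i}|s_{(k)})\,\boldsymbol\mu_{k,i-1}(s), \tag{2}$$

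$$\boldsymbol\mu_{k,i}(s)\propto\prod_{\ell=1}^K\big[\boldsymbol\psi_{\ell,i}(s)\big]^{a_{\ell k}}, \tag{3}$$

where both vectors are normalized over $s\in\mathcal S_C(\Theta)$. The combination matrix $A=[a_{\ell k}]$ satisfies

$$a_{\ell k}\ge0,\qquad\sum_{\ell=1}^K a_{\ell k}=1, \tag{4}$$

and $a_{\ell k}=0$ when $\ell$ is not a neighbor of $k$. We use the convention $0^0=1$, so factors with zero weight have no effect in (3).

## III. Main Results

The assumptions are those of [1].

**Assumption 1 (Primitive matrix)** *There is an integer $m\ge1$ such that all entries of $A^m$ are positive.* ■

**Assumption 2 (Statistical model)** *The vectors $\boldsymbol x_i=(\boldsymbol x_{1,i},\ldots,\boldsymbol x_{K,i})$ are independent over time, and each has density $\prod_{k=1}^K L_k(x_k|s^\star_{(k)})$.* ■

Independence over time belongs to the streaming model that [1] takes from [2]. We state it explicitly.

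**Assumption 3 (Positive initial beliefs)** *For every $k$ and every $s\in\mathcal S_C(\Theta)$, we have $\mu_{k,0}(s)>0$.* ■

Almost surely, $L_k(\boldsymbol x_{k,i}|s^\star_{(k)})>0$ for all $k$ and $i$. On this event, induction on $i$ shows that (2)–(3) are well defined and that $\boldsymbol\mu_{k,i}(s^\star)>0$. Beliefs in false vectors are allowed to vanish.

Identifiability is expressed through the Kullback–Leibler (KL) divergence

$$D_k(s^\star_{(k)},\theta)\triangleq\mathbb E\left[\log\frac{L_k(\boldsymbol x_{k,1}|s^\star_{(k)})}{L_k(\boldsymbol x_{k,1}|\theta)}\right]\in[0,\infty]. \tag{5}$$

We only use the fact that it is zero when the two densities agree almost everywhere.

**Theorem 1 (Truth learning [1])** *Let Assumptions 1–3 hold. Let $\mathcal R$ be a set of agents that contains, for each $\theta\in\mathrm{Set}(s^\star)$, exactly one agent whose true hypothesis is $\theta$. Suppose that:*

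1) *$D_k(s^\star_{(k)},\theta)>0$ for all $k\in\mathcal R$ and all $\theta\in\Theta\setminus\{s^\star_{(k)}\}$;*

2) *$D_k(s^\star_{(k)},\theta)>0$ for all $k\notin\mathcal R$ and all $\theta\in\mathrm{Set}(s^\star)\setminus\{s^\star_{(k)}\}$.*

*Then, for every agent $k$,*

$$\lim_{i\to\infty}\boldsymbol\mu_{k,i}(s^\star)=1\quad a.s. \tag{6}$$

■

*Proof:* Fix $s\in\mathcal S_C(\Theta)$ with $s\ne s^\star$, and define

$$\boldsymbol r_{k,i}\triangleq\sqrt{\frac{\boldsymbol\mu_{k,i}(s)}{\boldsymbol\mu_{k,i}(s^\star)}},\qquad \boldsymbol z_{k,i}\triangleq\sqrt{\frac{L_k(\boldsymbol x_{k,i}|s_{(k)})}{L_k(\boldsymbol x_{k,i}|s^\star_{(k)})}}. \tag{7}$$

Since $\boldsymbol\mu_{k,i}(s)\le\boldsymbol r_{k,i}^2$ and there are finitely many $s$, it suffices to show that $\boldsymbol r_{k,i}\to0$ almost surely.

*Step 1: Some agent has $D_k(s^\star_{(k)},s_{(k)})>0$.* Otherwise, condition 1) forces $s$ to agree with $s^\star$ on $\mathcal R$. Then $\mathrm{Set}(s)\supseteq\mathrm{Set}(s^\star)$, and these sets are equal because both have $C$ elements. Condition 2) now forces agreement outside $\mathcal R$ as well, which contradicts $s\ne s^\star$.

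*Step 2: The means obey a linear inequality.* We have $\sqrt{pq}\le(p+q)/2$ for $p,q\ge0$, with equality only if $p=q$. Hence

$$b_k\triangleq\mathbb E\,\boldsymbol z_{k,i}=\int\sqrt{L_k(x|s_{(k)})\,L_k(x|s^\star_{(k)})}\;d\nu_k(x)\le1, \tag{8}$$

and $b_k<1$ for the agent found in Step 1. The normalizing constants of (2)–(3) cancel in the ratio (7), so weighted AM–GM gives

$$\boldsymbol r_{k,i}=\prod_{\ell=1}^K\big(\boldsymbol r_{\ell,i-1}\,\boldsymbol z_{\ell,i}\big)^{a_{\ell k}}\le\sum_{\ell=1}^K\boldsymbol r_{\ell,i-1}\,\boldsymbol z_{\ell,i}\,a_{\ell k}. \tag{9}$$

Let $u_i$ be the row vector with entries $\mathbb E\,\boldsymbol r_{k,i}$, and let $B=\mathrm{diag}(b_1,\ldots,b_K)$. The variable $\boldsymbol r_{\ell,i-1}$ depends only on observations made before time $i$, so it is independent of $\boldsymbol z_{\ell,i}$. Taking expectations in (9) yields, entrywise,

$$u_i\le u_{i-1}BA\le u_{i-1}A. \tag{10}$$

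*Step 3: The means are summable.* By (10),

$$u_{i+m}\le u_{i+1}A^{m-1}\le u_iBA^m. \tag{11}$$

By (4) and Assumption 1, each column sum of $BA^m$ is an average of $b_1,\ldots,b_K$ in which every weight is positive. Therefore,

$$\rho\triangleq\max_k\sum_{\ell=1}^K b_\ell\,[A^m]_{\ell k}<1. \tag{12}$$

The largest entry $\|u_i\|_\infty$ is nonincreasing by (10), and $\|u_{i+m}\|_\infty\le\rho\|u_i\|_\infty$ by (11). Thus $\|u_i\|_\infty\le\rho^{\lfloor i/m\rfloor}\|u_0\|_\infty$, and monotone convergence gives

$$\mathbb E\sum_{i=0}^\infty\boldsymbol r_{k,i}\le\sum_{i=0}^\infty\|u_i\|_\infty\le\frac{m\,\|u_0\|_\infty}{1-\rho}<\infty. \tag{13}$$

The series $\sum_i\boldsymbol r_{k,i}$ is therefore finite almost surely, and its terms tend to zero. ■

To see what has been removed, consider the route followed in [1], [2]. In the notation (7), it starts from

$$\log\boldsymbol r_{k,i}=\sum_{\ell=1}^K[A^i]_{\ell k}\log r_{\ell,0}+\sum_{t=1}^i\sum_{\ell=1}^K[A^{i-t+1}]_{\ell k}\log\boldsymbol z_{\ell,t}. \tag{14}$$

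It needs the Perron–Frobenius theorem for the limit of the weights, and the strong law for the averages of $\log\boldsymbol z_{\ell,t}$. Since the weight of each observation changes with $i$, it also needs an almost-sure bound on the error made by replacing the weights with their limits. Infinite KL divergences, which the theorem does not exclude, call for separate treatment.

The proof above replaces all of this with AM–GM and a geometric series. The square root is what makes this possible. Unlike the logarithm, it is nonnegative, so summable means imply almost-sure convergence. Unlike the likelihood ratio itself, whose mean is $1$ for densities with a common support, it has mean below $1$ whenever the densities differ.

Two further conclusions come with the proof. First, the product form of the density in Assumption 2 was never used. The theorem thus holds under arbitrary dependence among the observations made at the same time, provided that their marginals are unchanged.

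Second, the proof gives a finite-time bound. Let $\alpha>0$ be the smallest entry of $A^m$, and let $\beta<1$ be the largest value of $\min_k b_k$ over all $s\ne s^\star$. Then (12) gives $\rho\le1-\alpha(1-\beta)$ for every such $s$. Moreover, $\boldsymbol\mu_{k,i}(s)\le\sqrt{\boldsymbol\mu_{k,i}(s)}\le\boldsymbol r_{k,i}$. For uniform initial beliefs we have $\|u_0\|_\infty=1$, and summing over $s\ne s^\star$ yields

$$\mathbb E\big[1-\boldsymbol\mu_{k,i}(s^\star)\big]\le\big(|\mathcal S_C(\Theta)|-1\big)\big[1-\alpha(1-\beta)\big]^{\lfloor i/m\rfloor}. \tag{15}$$

We do not claim that this bound is sharp. In particular, it does not recover the exact almost-sure rate in [1, Eq. (11)], which is an intermediate step there and is not part of the theorem.

## IV. Illustrative Examples

Consider first the example of [1], where $K=8$, $\Theta=\{0,0.5,1,1.5\}$, and $C=2$. There are $\binom42(2^8-2)=1524$ candidate vectors. Every likelihood is a unit-variance Gaussian with mean in $\Theta$. For two such densities whose means differ by $\Delta$, the integral in (8) equals $e^{-\Delta^2/8}$. Distinct means differ by at least $0.5$, so $\beta\le e^{-1/32}$. For any primitive combination matrix and uniform initial beliefs, (15) gives

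$$\mathbb E\big[1-\boldsymbol\mu_{k,i}(s^\star)\big]\le1523\,\big[1-\alpha(1-e^{-1/32})\big]^{\lfloor i/m\rfloor}. \tag{16}$$

The second example has infinite divergences. Take $K=3$, $\Theta=\{1,2,3\}$, $C=2$, and $s^\star=(1,2,2)$, so that there are $18$ candidate vectors. Let $g_\theta$ be the uniform density on $[\theta,\theta+4]$, and assign the likelihoods as in Table I.

TABLE I: Likelihood models in the second example.

| Agent $k$ | $\theta=1$ | $\theta=2$ | $\theta=3$ |
|---|---|---|---|
| 1, 2 | $g_1$ | $g_2$ | $g_3$ |
| 3 | $g_1$ | $g_2$ | $g_2$ |

Conditions 1)–2) hold with $\mathcal R=\{1,2\}$, although agent 3 cannot tell its true hypothesis from $\theta=3$. Every nonzero KL divergence is infinite, and the corresponding logarithms in (14) are not integrable. In contrast, the coefficients in (8) take only the values $1$, $3/4$, and $1/2$, so $\beta\le3/4$.

Place the agents on a directed cycle, each giving weight $1/2$ to itself and $1/2$ to its predecessor. We can then take $m=2$ and $\alpha=1/4$. With uniform initial beliefs, every agent learns $s^\star$ almost surely, and

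$$\mathbb E\big[1-\boldsymbol\mu_{k,i}(s^\star)\big]\le17\,(15/16)^{\lfloor i/2\rfloor}. \tag{17}$$
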